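# Pointwise divergence of Halpern-type algorithms for variational inclusion problems in $L_p$, $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern-type algorithms for accretive inclusions converge in the norm of $L_p$. It is shown that, for every $2<p<\infty$, they need not converge almost everywhere. Fix an anchor, a set $S\subset[0,1]$ of measure strictly between $0$ and $1$, and a summable bound for the inertial terms. A Lipschitz accretive operator on $L_p[0,1]$ with a zero is constructed for which the inertial Halpern-type forward-backward algorithm, with forward operator $0$, has iterates that are unbounded at almost every point of $S$ and have infinite $p$-variation. One operator serves for all starting points, all constant step sizes, all relaxation parameters bounded away from $1$, and all anchor weights $\beta_n\downarrow0$ with $1/\beta_{n+1}-1/\beta_n$ bounded. Both conclusions also hold for the resolvents in Reich's theorem, and for Halpern's iteration with $\beta_n=1/(n+1)$ applied to a firmly nonexpansive map. The proof rests on a gluing lemma for accretive operators.

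**MSC:** 47H06, 47H09, 47H25, 47J25

**Keywords:** m-accretive operator, Halpern iteration, almost everywhere convergence, nonlinear ergodic theorem

## 1. Introduction

Let $X$ be a real Banach space, $A:X\to X$ an inverse strongly accretive map and $B$ an m-accretive operator, with resolvents $K^B_\lambda=(I+\lambda B)^{-1}$. This paper concerns the iterative solution of
$$0\in(A+B)z. \tag{1.1}$$
Many strongly convergent methods for (1.1) descend from the iteration of Halpern [9] for a nonexpansive map $T$,
$$x_{n+1}=\beta_nu+(1-\beta_n)Tx_n. \tag{1.2}$$

In 1980, Reich [17] proved that in a uniformly smooth space $K^B_\tau u$ converges strongly as $\tau\to\infty$, provided $B$ has a zero. Strong convergence of (1.2) with $\beta_n=1/(n+1)$ was obtained by Wittmann [20] in Hilbert spaces, and by Shioji and Takahashi [18] in a class that includes the uniformly smooth spaces.

In 2012, López et al. [15] combined (1.2) with forward-backward splitting in uniformly convex, $q$-uniformly smooth spaces. Pholasa et al. [16] added a relaxation step, and Cholamjiak and Shehu [7] added inertia. In 2022, Adamu, Kitkuan and Seangwattana [1] studied the following method, which has both features.

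**Algorithm 1.1.**

**Step 0.** Fix an anchor $u$, starting points $x_0,x_1$ and a number $\alpha\ge0$. Let $n=1$.

**Step 1.** Pick $\alpha_n\in[0,\alpha]$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$.

**Step 2.** Put
$$y_n=x_n+\alpha_n(x_n-x_{n-1}),$$
$$x_{n+1}=\gamma_ny_n+(1-\gamma_n)\big(\beta_nu+(1-\beta_n)K^B_{\lambda_n}(y_n-\lambda_nAy_n)\big).$$

**Step 3.** Increase $n$ by one and return to Step 1.

They proved strong convergence under conditions that include $\beta_n\to0$, $\sum\beta_n=\infty$, $\sum\epsilon_n<\infty$ and $\epsilon_n=o(\beta_n)$. They singled out the spaces $L_p$, $2<p<\infty$, and tested the method on images and on an example in $L_5$.

**Remark 1.2.** When the unknown is a function or an image, norm convergence does not show that the computed value at a given point settles down. One would like the iterates to converge almost everywhere.

This is a question of ergodic theory. If $T$ is linear, $x_1=u$ and $\beta_n=1/(n+1)$, then (1.2) produces the Cesàro means of $T^ku$. These converge almost everywhere for positive contractions of $L_p$ (Akcoglu [2]) and for invertible isometries of $L_p$, $p\ne2$ (Ionescu Tulcea [10]).

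For nonlinear maps, Krengel [14] showed that the Cesàro means of an orbit can diverge pointwise. Wittmann [19] recovered almost everywhere convergence for a class of order-preserving, positively homogeneous maps by using different averages, which for those maps are the iterates (1.2). See [12] for an account of this work.

Two kinds of linear counterexample for (1.2) are known.

- The weights $\beta_n=c/(n+c)$ give Cesàro means of order $c$, which can diverge when $cp\le1$ (Déniel [8]). This does not reach $\beta_n=1/(n+1)$, more slowly decaying weights, or resolvents.
- For $p=2$, Burkholder [6] found a contraction with divergent Cesàro means; see also [13, Chapter 5]. Such examples come from divergent orthogonal series. That method is unavailable for $p\neq2$, where contractive projections are weighted conditional expectations [3].

A related question concerns the total motion of the iterates. The Cesàro means of a Hilbert space contraction have finite $2$-variation [11]. Those of a linear isometry of $L_p$, $p\ge2$, have finite $p$-variation [4].

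Prompted by Remark 1.2, we show that both properties fail for nonlinear operators in every $L_p$, $2<p<\infty$. Theorem 3.8 covers Reich's resolvents and Algorithm 1.1 with $A=0$, a constant step, and the parameters of Assumption 3.2. These parameters include all weights $\beta_n=c(n+1)^{-r}$ in $(0,1)$ with $0<r\le1$. Divergence occurs on any prescribed subset of $[0,1]$ of measure less than $1$. We know of no earlier counterexample in $L_p$, $p>2$, for resolvents or for $\beta_n=1/(n+1)$.

The idea is as follows. Start with an operator whose zero has height $H$ on a set of measure one. A gluing lemma lets us lower this zero by one unit while each point of the set still visits height about $H$, different points at different times. The price is a new coordinate, which contributes $O(H)$ to $\|u-z\|^p$. After $H$ steps the zero has height $0$ and the total price is $O(H^2)$. Since $H^2=o(H^p)$, rescaling gives large excursions at a small price.

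## 2. Preliminaries

Throughout, $2<p<\infty$ and $X$ is a real $L_p$ space. We write $\langle x,y\rangle=\int xy$ and $Jx=|x|^{p-2}x$. The symbol $\operatorname{Sgn}$ denotes the coordinatewise multivalued sign.

An operator $B$ is *accretive* if $\langle b-b',J(x-x')\rangle\ge0$ whenever $b\in Bx$ and $b'\in Bx'$. It is *m-accretive* if, in addition, $I+\lambda B$ is onto for some $\lambda>0$, and hence for all. In that case $K^B_\lambda$ is firmly nonexpansive. The Yosida approximation $B_\eta=(I-K^B_\eta)/\eta$ is accretive and $(2/\eta)$-Lipschitz, and
$$B_\eta(x+\eta b)=b\qquad(b\in Bx). \tag{2.1}$$
For these standard facts see [5].

The first lemma supplies the m-accretive operators that we need.

**Lemma 2.1.**

(i) *An everywhere defined Lipschitz accretive map is m-accretive.*

(ii) *Let $X$ be the $L_p$ space of a finite weighted set. Let $\Phi$ be a finite sum of terms $\varphi(x_i)$ or $\varphi(x_i-x_j)$, where each $\varphi$ is a positive multiple of some $|\cdot-c|$ or the convex indicator of a closed half-line. Suppose $\operatorname{dom}\Phi\neq\emptyset$ and $G:\operatorname{dom}\Phi\to X$ is Lipschitz and accretive. Then $G+\partial\Phi$ is m-accretive, where $\partial$ refers to $\langle\cdot,\cdot\rangle$.*

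*Proof.* Consider (ii). The terms are polyhedral, so their subdifferentials add. Let $\Delta$ denote the difference between two points of the graph. A term $\varphi(x_i-x_j)$ contributes $\Delta y\,(J\Delta x_i-J\Delta x_j)$ to the accretivity pairing, where $\Delta y\,(\Delta x_i-\Delta x_j)\ge0$. This contribution is nonnegative because $J$ is increasing on $\mathbb R$. Terms in one variable are treated in the same way.

By Minty's theorem $I+\lambda\partial\Phi$ is onto, so $\partial\Phi$ is m-accretive. For small $\lambda$ and any $f$, the map $x\mapsto K_\lambda^{\partial\Phi}(f-\lambda Gx)$ is a strict contraction of $\operatorname{dom}\Phi$. Its fixed point solves $f\in x+\lambda(G+\partial\Phi)x$. This last argument, with $\Phi=0$, also proves (i). ∎

We shall control the iterates by means of curves that nearly solve the resolvent equation and move slowly.

**Definition 2.2.** Fix $0<\kappa\le1$. A *guide* for $(B,u)$ is a bounded Lipschitz curve $\xi:[0,\infty)\to\operatorname{dom}B$. Put $|\xi'|(\tau)=\limsup_{t\uparrow\tau}\|\xi(\tau)-\xi(t)\|/(\tau-t)$. The *defect* and the *weighted defect* of $\xi$ are
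$$d(\tau)=\max\big\{\operatorname{dist}\big(u-\xi(\tau),\,\tau B\xi(\tau)\big),\ \tau|\xi'|(\tau)\big\},\qquad D(\tau)=\sup_{0<t\le\tau}(t/\tau)^\kappa d(t).$$

For m-accretive $B$, nonexpansiveness of the resolvent gives
$$\|K^B_\tau u-\xi(\tau)\|\le d(\tau). \tag{2.2}$$
For $s>0$, the curve $\xi(s\,\cdot)$ is a guide for $(sB,u)$ with weighted defect $D(s\,\cdot)$.

The next lemma shows that guides survive Yosida approximation.

**Lemma 2.3.** *Let $B$ be m-accretive, let $\xi$ be a guide for $(B,u)$, and let $M=\sup\|u-\xi\|$. Then*
$$\xi_\eta(\tau)=\frac{\eta u+\tau\xi(\tau+\eta)}{\tau+\eta}$$
*is a guide for $(B_\eta,u)$ with $\xi_\eta(0)=u$. For $\sigma>\eta$, the curve $\xi_\eta$ and its weighted defect $D_\eta$ satisfy*
$$\|\xi_\eta(\sigma-\eta)-\xi(\sigma)\|\le\frac{M\eta}{\sigma},\qquad D_\eta(\sigma-\eta)\le3D(\sigma)+M\Big(\frac{\eta}{\sigma-\eta}\Big)^\kappa .$$

*Proof.* The first estimate is immediate. Write $\xi=\xi(\tau+\eta)$, take $b\in B\xi$, and put $r=u-\xi-(\tau+\eta)b$. Then
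$$\xi_\eta(\tau)=\xi+\eta b+\frac{\eta r}{\tau+\eta},\qquad u-\xi_\eta(\tau)=\tau b+\frac{\tau r}{\tau+\eta}.$$
By (2.1) and the Lipschitz bound for $B_\eta$, we get $\|u-\xi_\eta(\tau)-\tau B_\eta\xi_\eta(\tau)\|\le3\|r\|$. Moreover,
$$\tau|\xi_\eta'|(\tau)\le d(\tau+\eta)+\frac{M\eta\tau}{(\tau+\eta)^2}\le d(\tau+\eta)+M(\eta/\tau)^\kappa .$$
It remains to note that $\tau/(\sigma-\eta)\le(\tau+\eta)/\sigma$ for $\tau\le\sigma-\eta$. ∎

## 3. Main result

The operator will depend on the data in the first assumption, but not on the parameters in the second.

**Assumption 3.1.** We are given $2<p<\infty$, an anchor $u\in L_p[0,1]$, a measurable set $S\subset[0,1]$ with $0<|S|<1$, and numbers $\epsilon_n\ge0$ with $\sum\epsilon_n<\infty$.

**Assumption 3.2.** In Algorithm 1.1:

(P1) $A=0$ and $\lambda_n=\lambda>0$;

(P2) $\gamma_n\ge0$ and $\sup\gamma_n<1$;

(P3) $\{\beta_n\}\subset(0,1)$ is nonincreasing, tends to $0$, and satisfies $\sup_n(1/\beta_{n+1}-1/\beta_n)<\infty$.

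We begin with the gluing lemma. It places a given strongly accretive map on the boundary of a half-space and extends it so that the extension vanishes on a prescribed ray. The transition uses a logarithmic cutoff, a device familiar from potential theory.

**Lemma 3.3.** *Let $X$ be finite-dimensional and let $e\in X$. Let $G:X\to X$ be Lipschitz, with $G0=0$ and*
$$\langle Gx-Gx',J(x-x')\rangle\ge\mu\|x-x'\|^p$$
*for some $\mu>0$. Then there is a Lipschitz accretive map $\widehat G=(\widehat G_0,\widehat G_1)$ from the half-space $\{(a,x):a\le0\}$ into $\mathbb R\oplus_pX$ such that*
$$\widehat G_1(0,x)=Gx\quad(x\in X),\qquad \widehat G(a,ae)=0\quad(a\le0).$$

*Proof.* Let $v=(1,e)/\|(1,e)\|$ and $Lw=w-\langle w,Jv\rangle v$. By Hölder's inequality $\langle Lw,Jw\rangle\ge0$, with equality only on $\mathbb Rv$. Write $w_0$ for the first coordinate of $w$. By compactness there is $0<\nu\le\min\{\mu,1\}$ with
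$$\langle Lw,Jw\rangle+|w_0|^p\ge\nu\|w\|^p\quad\text{for all }w. \tag{3.1}$$
Put $\widetilde G(a,x)=(0,Gx)$. Wherever $\widetilde G$ is differentiable, its derivative also satisfies (3.1).

Let $C=\operatorname{Lip}G+4$ and $c=4^{-p}\nu/2$. Choose $0<r_0\le1$ with $r_0^p\le c/4$ and $r_0\|e\|\le1$. Then choose $0<r_1<r_0$ so that $\Lambda:=\log(r_0/r_1)\ge4C/c$.

Put $\rho=r_1+|a|/\|x\|$, with $\rho=\infty$ when $x=0$. On the set $U=\{\rho<r_0\}$ define
$$\theta=\frac{\log(r_0/\rho)}{\Lambda},\qquad \psi=c\,\|x\|\,\frac{\rho^{1-p}-r_0^{1-p}}{p-1},$$
and let $\theta=\psi=0$ elsewhere. Set
$$\widehat G=(1-\theta)L+\theta\widetilde G+(\psi,0).$$

If $a=0$ and $x\neq0$, then $\theta=1$. The points $(a,ae)$ lie outside $U$ and in the kernel of $L$. This gives the two required identities. The map $\widehat G$ is continuous, and it is locally Lipschitz away from the origin.

We estimate its derivative at almost every point of $U$, in a direction $w$. Put $P=|w_0|/\rho$ and $Q=\|w\|$. Since $|a|=-a$, we have
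$$\big|\,\|x\|\,d\rho(w)+w_0\big|\le\rho Q .$$
Consequently
$$|d\theta(w)|\le\frac{P+Q}{\Lambda\|x\|},\qquad \big|d\psi(w)-c\rho^{-p}w_0\big|\le2c\rho^{1-p}Q. \tag{3.2}$$
On $U$ we also have $\|(\widetilde G-L)(a,x)\|\le C\|x\|$. As $\rho\ge r_1$, the derivative of $\widehat G$ is therefore bounded.

The pairing $\langle\widehat G'w,Jw\rangle$ is a sum of three terms.

- By (3.1), the term $(1-\theta)Lw+\theta\widetilde G'w$ contributes at least $\nu Q^p-r_0^pP^p$.
- By (3.2), the term $d\theta(w)\,(\widetilde G-L)(a,x)$ contributes at least $-\frac C\Lambda(P+Q)Q^{p-1}\ge-\frac c4(P^p+2Q^p)$.
- By (3.2), the term $(d\psi(w),0)$ contributes at least $cP^p-2cP^{p-1}Q\ge\frac c2P^p-4^pcQ^p$. For the last step, distinguish the cases $Q\le P/4$ and $Q>P/4$.

Adding these gives
$$\langle\widehat G'w,Jw\rangle\ge\Big(\frac c4-r_0^p\Big)P^p+\Big(\frac\nu2-\frac c2\Big)Q^p\ge0 .$$
Almost everywhere outside $U$ the derivative is $L$. Integrating along almost every segment in each direction, and using continuity, shows that $\widehat G$ is Lipschitz and accretive. ∎

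For the finite construction, fix $\kappa$ and an integer $H\ge2$.

**Definition 3.4.** Let $k\in\{0,\dots,H\}$ and $\delta>0$. A *$(k,\delta)$-system* consists of the following.

- A finite weighted set, made of *targets* $1,\dots,n$ of weight $1/n$ each and *gates* of total weight $k(H+1)$. We write $e$ for the characteristic function of the targets, and put $u=2(1-e)$ and $z=(H-k)e$.
- A Lipschitz accretive map $G$ on the $L_p$ space of this set, with $Gz=0$.
- A guide $\xi\ge0$ for $(G,u)$ with $\xi(0)=u$, and times $0<\tau_1<\dots<\tau_n$, such that for each $i$
$$\xi_i(\tau_i)>H-1,\qquad \xi_j(\tau_i)<1\quad(i<j\le n),\qquad D(\tau_i)<\delta n^{-1/p}. \tag{3.3}$$

Any system can be *completed* so that its guide comes exactly to rest. For $\mu>0$ put
$$G^\mu x=Gx+\mu(x-z),\qquad \tau_*=\tau_n+H/\mu.$$
Redefine $\xi$ after $\tau_n$, making it affine on $[\tau_n,\tau_*]$ and equal to $z$ from $\tau_*$ on. Select $y(\tau)\in\operatorname{Sgn}(\xi(\tau)-z)$, with
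$$y(\tau)=\frac{u-z}{\mu\tau}\qquad(\tau\ge\tau_*).$$
This selection is allowed because $|u-z|\le H$. Put
$$\widetilde d(\tau)=\max\big\{\|u-\xi(\tau)-\tau(G^\mu\xi(\tau)+\mu y(\tau))\|,\ \tau|\xi'|(\tau)\big\},$$
and let $\widetilde D$ be the corresponding weighted defect.

On $(0,\tau_n]$ we have $\widetilde d\le d+O(\mu)$ uniformly. Hence we may fix $\mu$ so small that (3.3) holds with $\widetilde D$ in place of $D$. Furthermore, $\widetilde d(\tau)=O(\tau)$ on $(0,\tau_*]$, and $\widetilde d(\tau)=0$ for $\tau>\tau_*$. It follows that
$$\widetilde D(\tau)\to0\quad\text{as }\tau\to0\text{ and as }\tau\to\infty. \tag{3.4}$$

**Lemma 3.5.** *A $(k,\delta)$-system exists for every $k\in\{0,\dots,H\}$ and every $\delta>0$. If $k\ge1$, it can be chosen with $n\ge2$.*

*Proof.* For $k=0$ take one target, $Gx=x-H$ and $\xi(\tau)=H\tau/(1+\tau)$. Then $d(\tau)=H\tau/(1+\tau)^2\le H\tau^{-\kappa}$, so any sufficiently large $\tau_1$ will do.

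Now take a completed $(k,\delta)$-system with $k<H$. It suffices to construct a $(k+1,3\delta)$-system.

*The operator.* Let $\widehat G$ be given by Lemma 3.3 for the map $G^\mu(z+\cdot)$ and the vector $e$. Take $N\geq2$ copies of the weighted set, with all weights divided by $N$, and one new gate of weight $H+1$. Write points of the new space as $(g,x^1,\dots,x^N)$. The new anchor is $(2,u,\dots,u)$.

Let $0<s\le1/2$. On $\{g\le1\}$ define an operator $B'$ whose component on copy $j$ is
$$s^j\big[\widehat G_1(g-1,x^j-z)+\mu y^j\big],\qquad y^j\in\operatorname{Sgn}\big(x^j-z-(g-1)e\big),$$
and whose component on the new gate is
$$q+\frac1{N(H+1)}\sum_{j=1}^Ns^j\big[\widehat G_0(g-1,x^j-z)-\mu\langle y^j,e\rangle\big],\qquad q\ge0,\quad q(g-1)=0 .$$

The terms containing $\widehat G$ form a Lipschitz accretive map. Indeed, their accretivity pairing is a combination of pairings for $\widehat G$, with coefficients $s^j/N$. The remaining terms form the subdifferential of
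$$\frac\mu N\sum_js^j\|x^j-z-(g-1)e\|_1$$
restricted to $\{g\le1\}$, where $\|\cdot\|_1$ uses the old weights. By Lemma 2.1, $B'$ is m-accretive. Since $\widehat G(-1,-e)=0$, the point $(0,z-e,\dots,z-e)$ is a zero of $B'$.

*The new gate.* Consider the guide
$$\Xi(\tau)=\big(1,\xi(s\tau),\xi(s^2\tau),\dots,\xi(s^N\tau)\big),$$
with the selections $y^j=y(s^j\tau)$. Put
$$R(\tau)=\tau\big[\widehat G_0(0,\xi(\tau)-z)-\mu\langle y(\tau),e\rangle\big].$$
On the new gate, the resolvent equation holds exactly for some $q\ge0$, provided that
$$\sum_{j=1}^NR(s^j\tau)\le N(H+1). \tag{3.5}$$

For $\tau\ge\tau_*$ we have $R(\tau)=-\langle u-z,e\rangle=H-k$. For $\tau<\tau_*$ we have $R(\tau)\le C\tau$, with $C>0$ independent of $N$ and $s$. Summing a geometric series bounds the left side of (3.5) by $NH+2C\tau_*$. We fix $N\ge\max\{2,2C\tau_*\}$. Then (3.5) holds for all $\tau$ and all $s\le1/2$.

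*The copies.* Assign the time $\tau_i/s^j$ to target $i$ of copy $j$, and order the $nN$ targets first by $j$ and then by $i$. For small $s$ these times increase.

The new gate contributes no defect. Hence the weighted defect of $\Xi$ at $\tau_i/s^j$ is at most
$$N^{-1/p}\sum_{l=1}^N\widetilde D(s^{l-j}\tau_i).$$
By (3.4), this is less than $\delta(nN)^{-1/p}$ for small $s$.

At time $\tau_i/s^j$, copy $j$ is at $\xi(\tau_i)$. Each later copy tends, as $s\to0$, to $u$, which vanishes on the targets. Thus $\Xi$ satisfies (3.3) for small $s$.

Finally, replace $B'$ by $B'_\eta$ and $\Xi$ by $\Xi_\eta$, and subtract $\eta$ from each of the times. The zero is unchanged, and $\Xi_\eta\geq0$. By Lemma 2.3, this is a $(k+1,3\delta)$-system for small $\eta$. ∎

We next arrange that a system, once it has finished, leaves its targets free to be raised again.

**Lemma 3.6.** *Let $m\ge1$, $0<\kappa\le1$ and $\delta>0$. There is a finite weighted set $\Theta\sqcup\Pi$, where $\Theta=\{1,\dots,n\}$ has weights $1/n$ and $n\ge2$, that carries the following objects.*

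(a) *A vector $u$ vanishing on $\Theta$, with $\|u\|^p\le2^{-m}$, and a Lipschitz accretive map $F$ with $F0=0$.*

(b) *A guide $\xi\ge0$ for $(F,u)$ and times $0<\tau_1<\dots<\tau_n$ such that*
$$\xi_i(\tau_i)>m+3,\qquad \xi_j(\tau_i)<1\quad(i<j\le n),\qquad D(\tau_i)<\delta n^{-1/p}.$$

(c) *Numbers $\eta,\tau_*>0$ such that $\chi(\tau)=\eta u/(\tau+\eta)$ satisfies*
$$\tau F(f+\chi(\tau))=u-\chi(\tau)$$
*for all $\tau\ge\tau_*$ and all $f\ge0$ supported on $\Theta$.*

*Proof.* Take a completed $(H,\delta/6)$-system, so that $z=0$. Let $\Pi$ be its underlying set, with the weights of the gates doubled. Let $\Theta$ be a new copy of its targets, and extend $u$ by zero to $\Theta$.

Write points as $(f,x)$, with $f$ on $\Theta$ and $x$ on $\Pi$. On the set where $x_i\le f_i$ for all targets $i$, let $B(f,x)$ consist of the vectors
$$\big(-q,\ (1+e)(G^\mu x+\mu y)+q\big).$$
Here $y\in\operatorname{Sgn}x$, and $q\ge0$ is supported on the targets with $q_i(f_i-x_i)=0$.

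For the new weights, the accretivity pairing of $(1+e)G^\mu$ is twice the old pairing of $G^\mu$. The other terms form a subdifferential as in Lemma 2.1. So $B$ is m-accretive, and $0\in B0$.

Use the guide whose $x$-part is $\xi$ and whose $f$-part is the restriction of $\xi$ to the targets. Take $q=f/\tau\ge0$. The residual of the resolvent equation is then zero on $\Theta$, doubled on the old targets, and unchanged on the gates. Hence the defect is at most $2\widetilde d$.

Put $F=B_\eta$. For small $\eta$, Lemma 2.3 gives a nonnegative guide for $(F,u)$ that satisfies (3.3) with the given $\delta$. For $f\ge0$ and $\tau\ge\tau_*$, the choice $q=0$ shows that $u/(\tau+\eta)\in B(f,0)$. Together with (2.1), this proves (c).

At this stage $\|u\|^p=2^{p+1}H(H+1)$. Put $c=(m+3)/(H-1)$, and replace $u$, the guide and $F$ by $cu$, $c$ times the guide, and $cF(\cdot/c)$. Since $p>2$, we may choose $H$ at the outset so large that $c\le1$ and
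$$c^p\,2^{p+1}H(H+1)\le2^{-m}.$$
Then (a) and (b) hold, and (c) is preserved. ∎

The last lemma shows that the algorithm follows a guide wherever the weighted defect is small. Put $t_n=1/\beta_n-1$. Call a run of Algorithm 1.1 *$m$-admissible* if Assumption 3.2 holds and, for all $n$,
$$\|x_1\|\le m,\quad \tfrac1m\le\lambda\le m,\quad \gamma_n\le1-\tfrac1m,\quad t_1\le m,\quad t_{n+1}-t_n\le m.$$
Every run satisfying Assumption 3.2 is $m$-admissible for all large $m$.

**Lemma 3.7.** *Let $B$ be m-accretive with $0\in B0$, and let $\|u\|\le1$ and $\sum\epsilon_n<\infty$. Consider an $m$-admissible run, and put $T=K^B_\lambda$ and $\kappa=1/(8m^2)$. Let $\xi$ be a guide for $(I-T,u)$ with $\sup\|\xi\|\le M$. For $\tau\ge2m+2$, let $N$ be the last index with $t_N\le\tau$. Then*
$$\|x_N-\xi(\tau)\|\le3D(\tau)/\kappa+o(1)\qquad(\tau\to\infty),$$
*where the term $o(1)$ depends only on $\tau$, $m$, $M$ and $\{\epsilon_n\}$.*

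*Proof.* We have $x_{n+1}=V_ny_n$, where
$$V_nx=x+b_n\big(u-x-t_n(x-Tx)\big),\qquad b_n=(1-\gamma_n)\beta_n .$$
The map $V_n$ is $(1-b_n)$-Lipschitz. Also $\|y_n-x_n\|\le\epsilon_n$, and $\|x_n\|\le m+\sum\epsilon_k$.

Let $n_0$ be the first index with $t_{n_0}\ge1$, so that $t_{n_0}\le m+1$. For $n\ge n_0$ we have $b_n\ge1/(2mt_n)$. Therefore
$$\frac m{t_n}\le\frac{b_n}{4\kappa},\qquad \Big(\frac{t_{n+1}}{t_n}\Big)^\kappa\le1+\frac{b_n}4 .$$

Put $e_n=\|x_n-\xi(t_n)\|$. For $n_0\le n<N$, the definition of $D$ gives
$$e_{n+1}\le(1-b_n)e_n+\epsilon_n+\Big(b_n+\frac m{t_n}\Big)\Big(\frac\tau{t_n}\Big)^\kappa D(\tau).$$
Hence $f_n=(t_n/\tau)^\kappa e_n$ satisfies
$$f_{n+1}\le\Big(1-\frac{b_n}2\Big)f_n+\frac{b_n}2\cdot\frac{D(\tau)}\kappa+\epsilon_n\min\Big\{1,\Big(\frac{(n+1)m}\tau\Big)^\kappa\Big\}.$$

As $\tau\to\infty$, both $f_{n_0}$ and the sum of the last terms over all $n$ tend to $0$, with the stated uniformity. Thus $f_N\le D(\tau)/\kappa+o(1)$.

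Finally, $t_N>\tau-m\ge\tau/2$. This gives $e_N\le2f_N$ and $\|\xi(\tau)-\xi(t_N)\|\le2D(\tau)\le D(\tau)/\kappa$. ∎

For a sequence $\{x_n\}$, let $\mathcal N(\varepsilon)$ be the supremum of the integers $k$ for which there are $n_0<\dots<n_k$ with $\|x_{n_i}-x_{n_{i-1}}\|\ge\varepsilon$ for $1\le i\le k$.

**Theorem 3.8.** *Under Assumption 3.1 there is a Lipschitz m-accretive operator $B:L_p[0,1]\to L_p[0,1]$ that has a zero and the following property. For all starting points and all parameters satisfying Assumption 3.2, every sequence generated by Algorithm 1.1 satisfies:*

(i) $\limsup_{n\to\infty}x_n(\omega)=+\infty$ *for almost every* $\omega\in S$;

(ii) $\sup_{\varepsilon>0}\varepsilon^p\mathcal N(\varepsilon)=\infty$. *In particular, $\{x_n\}$ has infinite $p$-variation.*

*Both conclusions also hold for $x_n=K^B_nu$.*

*Proof.* We first work on an auxiliary measure space, with a particular anchor. The finite systems are assembled by the classical gliding hump method.

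**Step 1: the operator.** For each $m$, apply Lemma 3.6 with
$$\kappa_m=\frac1{8m^2},\qquad \delta_m=\frac{2^{-m}\kappa_m}{20}.$$
Mark the resulting objects with the index $m$.

Let $\Omega_0=\prod_l\Theta_l$, with the product probability measure. Put
$$\Omega_m=\Pi_m\times\prod_{l\ne m}\Theta_l\quad(m\ge1),\qquad \Omega=\bigsqcup_{m\ge0}\Omega_m.$$
Then $\Omega_0\sqcup\Omega_m=(\Theta_m\sqcup\Pi_m)\times\prod_{l\ne m}\Theta_l$. Let $F_m$ act on each fibre $\Theta_m\sqcup\Pi_m$ of this product, with value zero on the rest of $\Omega$. By Fubini's theorem, this is a Lipschitz accretive map on $L_p(\Omega)$.

Regard $u_m$ as a function on $\Omega_m$, and put
$$u=\sum_mu_m,\qquad B=\sum_ms_mF_m .$$
The numbers $s_m>0$ will be chosen below, subject to $s_m\operatorname{Lip}F_m\le2^{-m}$. Then $\|u\|\le1$, and $B$ is Lipschitz and m-accretive with $B0=0$.

**Step 2: a guide for stage $m$.** Define
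$$\Xi(\tau)=\xi_m(s_m\tau)+\sum_{l<m}\chi_l(s_l\tau)+\sum_{l>m}u_l,$$
where $\xi_m$ is the same on every fibre. The curve $\Xi$ is bounded independently of all the $s_l$. Its residual $u-\Xi-\tau B\Xi$ is the sum of three parts:

- the residual of $\xi_m$ at time $s_m\tau$;
- the terms $u_l-\chi_l(s_l\tau)-\tau s_lF_l\Xi$, for $l<m$;
- the tail $-\tau\sum_{l>m}s_lF_l\Xi$.

Since $\Xi\ge0$ on $\Omega_0$, Lemma 3.6(c) shows that the term of index $l<m$ vanishes for $\tau\ge\tau_{*,l}/s_l$. Before that time it is bounded independently of $s_m$. The contribution of $\chi_l(s_l\,\cdot)$ to $\tau|\Xi'|$ is at most $(\eta_l/(s_l\tau))^{\kappa_m}$.

Put $\sigma_i=\tau_{i,m}/s_m$ for $1\le i\le n_m$. With $s_1,\dots,s_{m-1}$ fixed, the earlier stages add only $O(s_m^{\kappa_m})$ to the weighted defect at $\sigma_i$. Once $s_m$ is fixed, the tail is as small as we wish on $[0,\sigma_{n_m}]$ if $\sum_{l>m}s_l\operatorname{Lip}F_l$ is small enough. We can therefore choose the $s_m$ recursively, each as small as we please, so that
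$$D(\sigma_i)\le2\delta_mn_m^{-1/p}\qquad(1\le i\le n_m).$$

**Step 3: following the guide.** Consider an $m$-admissible run. Since $I-K^B_\lambda=\lambda B_\lambda$, Lemma 2.3 shows that $t\mapsto\Xi_\lambda(\lambda t)$ is a guide for $(I-K^B_\lambda,u)$.

Apply Lemma 3.7 at the times $(\sigma_i-\lambda)/\lambda$. We obtain indices $N_1\le\dots\le N_{n_m}$ with
$$\|x_{N_i}-\Xi(\sigma_i)\|\le\frac{18\,\delta_m}{\kappa_m}\,n_m^{-1/p}+o(1)\qquad(s_m\to0).$$
The term $o(1)$ is uniform over all $m$-admissible runs and does not depend on the other $s_l$. Taking $s_m$ small enough in the recursion, we get
$$\|x_{N_i}-\Xi(\sigma_i)\|\le2^{-m}n_m^{-1/p}. \tag{3.6}$$

For $x_n=K_n^Bu$, we may assume $\sigma_1\ge1$ and take $N_i=\lfloor\sigma_i\rfloor$. By (2.2) and the bound on the speed of $\Xi$, the left side of (3.6) is at most $4D(\sigma_i)$. So (3.6) holds in this case too.

**Step 4: the conclusions.** The cell $\{\omega\in\Omega_0:\omega_m=i\}$ has measure $1/n_m$, and $\Xi(\sigma_i)>m+3$ on it. By (3.6) and Chebyshev's inequality, $x_{N_i}>m$ on this cell outside a set of measure at most $2^{-mp}/n_m$. Hence $\sup_nx_n>m$ on $\Omega_0$ outside a set of measure at most $2^{-mp}$. This holds for all large $m$, which proves (i) on $\Omega_0$.

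On the cell $\{\omega_m=i+1\}$ we have $\Xi(\sigma_{i+1})-\Xi(\sigma_i)>m+2$. So (3.6) gives
$$\|x_{N_{i+1}}-x_{N_i}\|\ge m\,n_m^{-1/p}\qquad(1\le i<n_m).$$
For $\varepsilon=m\,n_m^{-1/p}$ it follows that $\varepsilon^p\mathcal N(\varepsilon)\ge m^p(n_m-1)/n_m\ge m^p/2$. This proves (ii).

**Step 5: transfer to $[0,1]$.** Both $\Omega_0$ and its complement in $\Omega$ are nonatomic standard $\sigma$-finite spaces. Hence, modulo null sets, there is a nonsingular isomorphism of $\Omega$ onto $[0,1]$ that carries $\Omega_0$ onto $S$. It induces a linear isometry of the $L_p$ spaces, namely a composition operator with a strictly positive weight. This isometry preserves accretivity, the algorithm, (i) and (ii).

Let $B^0$ and $u^0$ be the transferred operator and anchor. For the prescribed anchor $u$, take $Bx=B^0(x-u+u^0)$. Its iterates and resolvents are translates of those of $B^0$, and the theorem follows. ∎

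## 4. Applications

### 4.1. Application to nonlinear ergodic averages

**Corollary 4.1.** *Let $2<p<\infty$, let $u\in L_p[0,1]$, and let $S\subset[0,1]$ be measurable with $0<|S|<1$. There is a firmly nonexpansive self-map $T$ of $L_p[0,1]$ for which the sequence*
$$x_1=u,\qquad x_{n+1}=\frac{u+nTx_n}{n+1}$$
*converges in norm to a fixed point of $T$, is unbounded at almost every point of $S$, and has infinite $p$-variation.*

*Proof.* Take $T=K_1^B$, with $B$ from Theorem 3.8. The sequence is Algorithm 1.1 with $\lambda=1$, $\alpha_n=\gamma_n=0$ and $\beta_n=1/(n+1)$. Norm convergence follows from [17, 18]. ∎

Thus nonexpansiveness alone gives these averages neither a pointwise ergodic theorem nor a weak type maximal inequality.

The failure of finite $p$-variation also separates $p>2$ from $p=2$. In a Hilbert space, monotonicity gives
$$\|K^B_su-K^B_tu\|^2\le\|u-K^B_tu\|^2-\|u-K^B_su\|^2\qquad(s<t).$$
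So there the resolvent curve of every m-accretive operator with a zero has finite $2$-variation.

### 4.2. An example in $L_5([-1,1])$

The experiment in [1, Section 4.3] uses
$$u(t)=\tfrac t2,\quad \alpha=0.8,\quad \lambda_n=\tfrac1{64},\quad \beta_n=\tfrac1{1000n},\quad \gamma_n=(n+1)^{-8},\quad \epsilon_n=(n+1)^{-6}.$$
With $A=0$, these choices satisfy Assumptions 3.1 and 3.2 after rescaling the interval. Theorem 3.8 therefore provides a Lipschitz accretive operator $B$ with a zero for which, from any starting points, the iterates are unbounded almost everywhere on $[-1,0.99]$. By [1, Theorem 3.5], the same iterates converge in the norm of $L_5$. Both statements remain true, for the same $B$, if $\beta_n$ is changed to $1/(n+1)$ or $1/\sqrt{n+1}$.

## 5. Conclusion

In every $L_p$ with $2<p<\infty$, the strong convergence of Reich's resolvents and of Halpern-type algorithms satisfying Assumption 3.2 cannot be improved to almost everywhere convergence or to finite $p$-variation. This is so even for an everywhere defined Lipschitz accretive operator, and summable inertia does not help. Pointwise guarantees for these methods must therefore use more than accretivity.

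The construction is nonlinear and says nothing about linear contractions or about the particular operators used in image restoration. It does not cover $p\le2$, variable step sizes or anchor weights that violate (P3). It also leaves open whether the $r$-variation of the resolvent curve is always finite for $r>p$.

## References

[1] A. Adamu, D. Kitkuan, T. Seangwattana, An accelerated Halpern-type algorithm for solving variational inclusion problems with applications, Bangmod Int. J. Math. Comput. Sci. 8 (2022) 37–55.

[2] M.A. Akcoglu, A pointwise ergodic theorem in $L_p$-spaces, Canad. J. Math. 27 (1975) 1075–1082.

[3] T. Andô, Contractive projections in $L_p$ spaces, Pacific J. Math. 17 (1966) 391–405.

[4] J. Avigad, J. Rute, Oscillation and the mean ergodic theorem for uniformly convex Banach spaces, Ergodic Theory Dynam. Systems 35 (2015) 1009–1027.

[5] V. Barbu, Nonlinear Differential Equations of Monotone Types in Banach Spaces, Springer, New York, 2010.

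[6] D.L. Burkholder, Semi-Gaussian subspaces, Trans. Amer. Math. Soc. 104 (1962) 123–131.

[7] P. Cholamjiak, Y. Shehu, Inertial forward-backward splitting method in Banach spaces with application to compressed sensing, Appl. Math. 64 (2019) 409–435.

[8] Y. Déniel, On the a.s. Cesàro-$\alpha$ convergence for stationary or orthogonal random variables, J. Theoret. Probab. 2 (1989) 475–485.

[9] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[10] A. Ionescu Tulcea, Ergodic properties of isometries in $L^p$ spaces, $1<p<\infty$, Bull. Amer. Math. Soc. 70 (1964) 366–371.

[11] R.L. Jones, I.V. Ostrovskii, J.M. Rosenblatt, Square functions in ergodic theory, Ergodic Theory Dynam. Systems 16 (1996) 267–305.

[12] S. Kamimura, Almost everywhere convergence theorems for nonlinear operators, RIMS Kôkyûroku 1071, Kyoto University.

[13] U. Krengel, Ergodic Theorems, de Gruyter, Berlin, 1985.

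[14] U. Krengel, An example concerning the nonlinear pointwise ergodic theorem, Israel J. Math. 58 (1987) 193–197.

[15] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, Forward-backward splitting methods for accretive operators in Banach spaces, Abstr. Appl. Anal. 2012 (2012) Article ID 109236.

[16] N. Pholasa, P. Cholamjiak, Y.J. Cho, Modified forward-backward splitting methods for accretive operators in Banach spaces, J. Nonlinear Sci. Appl. 9 (2016) 2766–2778.

[17] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980) 287–292.

[18] N. Shioji, W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, Proc. Amer. Math. Soc. 125 (1997) 3641–3645.

[19] R. Wittmann, Hopf's ergodic theorem for nonlinear operators, Math. Ann. 289 (1991) 239–253.

[20] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992) 486–491.
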